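# SPSA versus all deterministic methods in noise free quadratic optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of a quadratic function of $p$ variables from exact function values, when the Hessian has eigenvalues at least $1$ and trace at most $T$, with $T\ge 4p$. For large $p$ and $\varepsilon\le 1/40$ we prove that the worst case number of evaluations which deterministic methods need to reach relative error $\varepsilon$ is
$$\min\{p^2,\ p\,T^{1/3}\log^{2/3}(1/\varepsilon)\},$$
up to a factor $O(\log^2p)$. The lower bound holds even if arbitrary linear functionals of the Hessian can be measured. Fixed gain SPSA (simultaneous perturbation stochastic approximation) reaches the same error in expectation with $O(T\log(1/\varepsilon))$ evaluations. Thus for $T=4p$ and fixed $\varepsilon$, SPSA needs $O(p)$ evaluations, while every deterministic method needs at least a constant times $p^{4/3}/\log^{2/3}p$.

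**Keywords:** optimization; stochastic approximation; randomization; oracle complexity; linear systems; matrix martingales.

## 1 Introduction

This paper asks whether the randomization in Spall's SPSA method [16] saves function evaluations when these are exact. SPSA spends two evaluations on a step, against about $p$ for a finite difference gradient. However, a deterministic method need not form gradients. It may use a designed perturbation sequence, as in [3], or fit a model to all past values and choose each new point accordingly.

Gerencsér and Vágó [7] showed that noise free SPSA with fixed gain converges geometrically. Comparing it numerically with the gradient method on quadratics, they concluded that randomization gives a better rate with far fewer evaluations. The rate of such methods is now known to be governed by the trace of the Hessian: see [22] for Gaussian perturbations, building on [14], and [12], [11] for random coordinates. Sun and Ye [17] proved that cyclic coordinate descent can be much slower on quadratics than its randomized version. They asked whether a gap persists for all deterministic variants.

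Lower bounds for exact function values were obtained recently in [10], [21] and [5], in terms of Lipschitz constants or the condition number. The bounds of [5] include quadratics. Separations between deterministic and randomized methods are known for finite sums [20] and, closest to our subject, for smooth *non-convex* functions with low curvature trace [15]. For linear systems, [4] separates randomized solvers from methods which pay for whole matrix-vector products. To our knowledge, no lower bound for strongly convex quadratics was known which covers all deterministic function value methods and exceeds the cost of SPSA by a power of $p$.

Our main result is such a bound. It shows that under a trace constraint the conjugate gradient method with finite differences is optimal among deterministic methods, up to logarithmic factors. At fixed accuracy, fixed gain SPSA is therefore better in the worst case than every deterministic method when $4p\le T\ll p^{3/2}/\log p$. With momentum the range extends to $T\ll p^3/\log^4p$.

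The proof starts from the classical device of revealing a tridiagonal matrix one link at a time (cf. [13]). The obstacle is that after $p$ evaluations there may be no direction orthogonal to all past queries, and a quadratic cannot be modified locally. Each new link would thus change old answers. We cancel these changes by corrections in other parts of the Hessian, and arrange that the corrections form martingales of small operator norm.

## 2 The problem formulation

We write $|x|$ for the Euclidean norm, $\|X\|$ for the operator norm, $\langle X,Y\rangle=\operatorname{tr}X^TY$ and $\|X\|_F^2=\langle X,X\rangle$. For vectors, $x\odot y=xy^T+yx^T$. A symmetric matrix *lives on* a subspace if its range is contained in it. The letter $C$ denotes absolute constants, which may change from line to line.

**Condition 2.1** *The loss is $L(\theta)=\frac12\theta^TA\theta-b^T\theta$, $\theta\in\mathbb R^p$, where $b\ne0$ and $A$ is symmetric with $A\succeq I$ and $\operatorname{tr}A\le T$.*

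The requirement $A\succeq I$ is a normalization, so $T/p$ plays the role of an average condition number. Let $\theta^*$ be the minimizer and $G(\theta)$ the gradient. The relative error is
$$e(\theta)=\frac{L(\theta)-L(\theta^*)}{L(0)-L(\theta^*)}=\frac{(\theta-\theta^*)^TA(\theta-\theta^*)}{b^T\theta^*}.$$

Let $\Delta_k$ be independent vectors with independent symmetric $\pm1$ components, and put
$$H(k,\theta)=\frac{L(\theta+c_k\Delta_k)-L(\theta-c_k\Delta_k)}{2c_k}\,\Delta_k .$$
For quadratics $H(k,\theta)=\Delta_k\Delta_k^TG(\theta)$ for any $c_k>0$. With $a=1/(3T)$ and $\widehat\theta_0=0$, fixed gain SPSA is
$$\widehat\theta_{k+1}=\widehat\theta_k-aH(k+1,\widehat\theta_k).\tag{1}$$
Its version with momentum uses $\sigma=\sqrt{a/p}$, $z_0=0$ and $x_k=(\widehat\theta_k+\sigma z_k)/(1+\sigma)$:
$$\widehat\theta_{k+1}=x_k-aH(k+1,x_k),\qquad z_{k+1}=(1-\sigma)z_k+\sigma x_k-\sigma H(k+1,x_k).\tag{2}$$

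The deterministic competitors are given more than function values.

**Condition 2.2** *The method knows $p$, $T$ and $b$. It chooses symmetric matrices $Q_1,\dots,Q_N$ in turn, receives the exact numbers $\langle Q_t,A\rangle$, and returns a point $\widehat\theta$. Each choice, including $\widehat\theta$, is an arbitrary deterministic function of the information received so far.*

A function value, a partial derivative and a directional derivative each cost one such measurement. There is no restriction on memory, computation or the location of the queries. The main result is the following.

**Theorem 2.1** *There is an absolute constant $C$ with the following property. Let $p\ge C$, $T\ge4p$ and $p\le N\le p^2/(C\log^2p)$. For every method satisfying Condition 2.2 there is a loss satisfying Condition 2.1 for which*
$$e(\widehat\theta)\ \ge\ \frac1{20}\exp\Big(-C\log p\ \frac{(N/p)^{3/2}}{\sqrt T}\Big).\tag{3}$$

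We compare it with three upper bounds. These are essentially known (cf. [22], [14], [11], [2]), and short proofs are included.

**Proposition 2.1** *Assume Condition 2.1.*

*(i) The method (1), using $2k$ evaluations, gives $\mathrm E\,e(\widehat\theta_k)\le\exp(-k/(3T))$.*

*(ii) The method (2), using $2k$ evaluations, gives $\mathrm E\,e(\widehat\theta_k)\le2\exp(-k/\sqrt{3pT})$.*

*(iii) The conjugate gradient method with $r$ steps, using $2p(r+1)$ evaluations, gives $e\le4\exp(-r^{3/2}/\sqrt T)$.*

Let $N_{\rm det}(p,T,\varepsilon)$ be the least number of function values with which a deterministic method can guarantee $e(\widehat\theta)\le\varepsilon$ under Condition 2.1.

**Theorem 2.2** *For $p\ge C$, $T\ge4p$ and $0<\varepsilon\le1/40$,*
$$\frac1C\min\Big\{\frac{p^2}{\log^2p},\ pT^{1/3}\Big(\frac{\log(1/\varepsilon)}{\log p}\Big)^{2/3}\Big\}\le N_{\rm det}\le C\min\big\{p^2,\ pT^{1/3}\log^{2/3}(1/\varepsilon)\big\}.$$

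*Remark:* For a budget of $N$ evaluations, the ratio of the exponent in (ii) to the exponent in (3) is of order $p/(\sqrt N\log p)$. If $T/p$ is bounded, the same holds for (i). Thus the advantage of randomization lasts until the budget is within a logarithmic factor of the number of entries of $A$.

*Remark:* These are worst case statements, and the difficult loss depends on the method. They concern finite budgets, necessarily, since $p(p+3)/2$ values determine $L$. They do not address the conjecture of [7] on Lyapunov exponents for a given Hessian and gain.

## 3 The proof

We use two standard inequalities. First, let $g_j$ be independent standard Gaussian variables and let $M_j$ be fixed matrices with at most $p^2$ rows and columns. By the noncommutative Khintchine inequality (see [19]), for $q\ge\log p\ge2$,
$$\Big(\mathrm E\Big\|\sum g_jM_j\Big\|^q\Big)^{1/q}\le C\sqrt q\,\max\Big\{\Big\|\sum M_jM_j^T\Big\|,\Big\|\sum M_j^TM_j\Big\|\Big\}^{1/2}.\tag{4}$$
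Second, let $Y_j$ be symmetric $p\times p$ martingale differences with $\|Y_j\|\le R$, whose conditional second moments have sum at most $w^2I$. By the matrix Freedman inequality [18],
$$P\Big(\Big\|\sum Y_j\Big\|\ge t\Big)\le2p\exp\Big(-\frac{t^2/2}{w^2+Rt/3}\Big).\tag{5}$$

The main tool is the following lemma, proved in Section 4. It reproduces the measurements of a matrix living on a large subspace by a matrix living on the orthogonal complement.

**Lemma 3.1** *Let $p\ge C$ and $1\le r\le p/(C\log p)$. Let $U\subset\mathbb R^p$ be a subspace and let $\mathcal M$ be a space of symmetric matrices with $\dim\mathcal M\le rp$. There are a subspace $V\subset U$, of codimension at most $p/20$ in $U$, and a linear map $\mathcal E$ on symmetric matrices such that:*

*(a) $\mathcal EX$ lives on $U\cap V^\perp$ for all $X$.*

*(b) If $X$ lives on $V$, then $X-\mathcal EX$ is orthogonal to $\mathcal M$.*

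*(c) If $g,g'$ are independent centered Gaussian vectors with covariances at most $I$, then $Y=\mathcal E(g\odot g')$ satisfies*
$$\mathrm EY^2\preceq CrI,\qquad(\mathrm E\|Y\|^q)^{1/q}\le Cqr\quad\text{for }q\ge\log p.$$

**Proof of Theorem 2.1.** Let $\eta\le1/24$ be a positive absolute constant, to be fixed in Step 3. Put
$$r=\lceil20N/p\rceil,\qquad K=\frac T{2p},\qquad\bar\kappa=\frac{\eta T}{r\log^2p}.$$
If the constant of the theorem is large enough, then $r\le\eta p/\log^2p$. Hence $2\le K\le\bar\kappa$, $2r\le p/10$, and Lemma 3.1 is applicable.

*Step 1: the tridiagonal block.* Let $\omega=r^{-1}+\bar\kappa^{-1/2}$, $\rho=\exp(-\omega)$ and
$$\kappa=\frac\rho{(1-\rho)^2}=\frac1{4\sinh^2(\omega/2)}\le\bar\kappa .$$
Let $J$ be the $2r\times2r$ tridiagonal matrix with off-diagonal entries $-\kappa$ and diagonal entries
$$d_1=1+\kappa,\qquad d_2=\dots=d_{2r-1}=1+2\kappa,\qquad d_{2r}=1+2\kappa-\kappa\rho .$$
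We have $d_j\le3\bar\kappa$, and $J\succeq I$ by diagonal dominance. Substitution shows that the solution of $J\xi=(1,0,\dots,0)^T$ is
$$\xi_j=(1-\rho)\rho^{j-1}.\tag{6}$$

*Step 2: the answers.* Divide the $N$ measurements into $r$ consecutive phases of at most $p/10$ measurements each. Phases with index greater than $r$ are empty. Let $\mathcal M_i$ be the span of the matrices $Q_t$ of the first $i$ phases.

We construct orthonormal vectors $v_1,\dots,v_{2r}$ and symmetric matrices $A_1,\dots,A_{2r}$, and answer phase $i$ using $A_i$. Let $U_i$ be the orthogonal complement of $v_1,\dots,v_i$, and let $P_i$ be the projection onto it. We maintain the relations
$$A_i=\sum_{j,l\le i}J_{jl}v_jv_l^T+B_i,\qquad B_i=P_i(KI-Z_i)P_i,\tag{7}$$
$$A_{i+1}-A_i\perp\mathcal M_i.\tag{8}$$
Start with any unit vector $v_1=b$, and with $Z_1=0$, $U_0=V_0=\mathbb R^p$, $\mathcal E_0=0$. The construction is abandoned if $\|Z_i\|>K/2$ for some $i$.

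Suppose that phase $i<2r$ has been answered, and that $v_i\in V_{i-1}$. Apply Lemma 3.1 to $U_i$ and $\mathcal M_i$, obtaining $V_i$ and $\mathcal E_i$. Consider the vectors $v$ satisfying the following linear conditions:

1. $v\in V_i\cap V_{i-1}$ and $B_iv\in V_i$.
2. $v_i\odot v-\mathcal E_{i-1}(v_i\odot v)$ is orthogonal to the matrices $Q_t$ of phase $i$.
3. If $i\ge r$, so that the output is already determined, then $v\perp\widehat\theta$.

They form a subspace of codimension at most $2r+3p/20+p/10+1\le0.35p+1$ in $\mathbb R^p$.

This subspace contains a subspace $W$ of dimension $n\ge p/4$ whose projection $P$ satisfies $PB_iP=\beta P$ for a scalar $\beta$. Indeed, diagonalize the compression of $B_i$, let $\beta$ be a median eigenvalue, and pair eigenvalues on opposite sides of $\beta$. In the plane of each pair choose a unit vector with Rayleigh quotient $\beta$, and let $W$ be the span of these vectors.

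Fix an orthonormal basis $w_1,\dots,w_n$ of $W$, draw new independent symmetric signs $\epsilon_j$, and set
$$v_{i+1}=n^{-1/2}\sum_j\epsilon_jw_j,\qquad\Xi=v_{i+1}v_{i+1}^T-\frac Pn,\qquad F=\frac n{n-1}\Big(\frac{d_{i+1}+\beta}2I-B_i\Big)P .$$
Since $\|B_i\|\le3K/2$, we have $\|F\|\le8\bar\kappa$. Define
$$X_i=-\kappa\,v_i\odot v_{i+1},\qquad X_i'=F\Xi+\Xi F^T,\qquad Y_i=\mathcal E_{i-1}X_i,\qquad Y_i'=\mathcal E_iX_i',$$
$$A_{i+1}=A_i+(X_i-Y_i)+(X_i'-Y_i').$$
Here $X_i$ creates the new link, and $X_i'$ sets the rest of the new row.

The matrix $X_i$ lives on $V_{i-1}$. Therefore $X_i-Y_i$ is orthogonal to $\mathcal M_{i-1}$ by (b), and to the measurements of phase $i$ by condition 2. By condition 1 the matrix $X_i'$ lives on $V_i$, so $X_i'-Y_i'\perp\mathcal M_i$. This proves (8).

By (a), both $Y_i$ and $Y_i'$ annihilate $v_1,\dots,v_{i+1}$. Also $X_i'$ annihilates $v_1,\dots,v_i$. From $\Xi v_{i+1}=(1-1/n)v_{i+1}$ and $PB_iP=\beta P$ we get
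$$X_i'v_{i+1}=\Big(\frac{d_{i+1}+\beta}2I-B_i\Big)v_{i+1}+\frac{d_{i+1}-\beta}2v_{i+1}=d_{i+1}v_{i+1}-B_iv_{i+1}.$$
Consequently $A_{i+1}v_j=A_iv_j$ for $j<i$, and
$$A_{i+1}v_i=A_iv_i-\kappa v_{i+1},\qquad A_{i+1}v_{i+1}=d_{i+1}v_{i+1}-\kappa v_i .$$
Compressing $A_{i+1}$ to $U_{i+1}$, we obtain (7) for $i+1$ with
$$Z_{i+1}=Z_i+Y_i+Y_i'+\frac{F+F^T}n.\tag{9}$$

*Step 3: the corrections stay small.* We show that for some choice of signs the construction is completed. If it is abandoned, set all further terms in (9) to zero. It then suffices to prove that $\|Z_{2r}\|\le K/2$ with positive probability. The probability space is finite, so no measurability of the method is needed. Let $\mathcal F_i$ be generated by the signs defining $v_2,\dots,v_i$. The map $\mathcal E_i$, and the objects $W$ and $F$ used to draw $v_{i+1}$, are $\mathcal F_i$-measurable.

Put $s=\bar\kappa r/p$. We claim that $Y=Y_i'$ conditionally on $\mathcal F_i$, and $Y=Y_i$ conditionally on $\mathcal F_{i-1}$, satisfy
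$$\mathrm EY=0,\qquad\mathrm EY^2\preceq\frac{Cs^2}rI,\qquad(\mathrm E\|Y\|^q)^{1/q}\le Cqs\quad(q\ge\log p).\tag{10}$$
The means vanish because $v_{i+1}$ and $\Xi$ are centered given $\mathcal F_i$. The other two bounds concern expectations of the convex functions $|Yx|^2$ and $\|Y\|^q$, so Jensen's inequality is available.

For $Y_i'$, realize the $\epsilon_j$ as the signs of the coordinates of a standard Gaussian vector $g$ in $W$, and let $g'$ be an independent copy of $g$. Then
$$\Xi=\frac\pi{2n}\,\mathrm E\big[gg^T-g'g'^T\mid\epsilon\big].$$
By rotation invariance of the pair $(g,g')$, the matrix $gg^T-g'g'^T$ has the law of $g\odot g'$. Hence we may replace $X_i'$ by
$$\frac\pi{2n}\big((Fg)\odot g'+(Fg')\odot g\big).$$
Now (10) follows from (c) and the triangle inequality.

For $Y_i$ we may assume $i\ge2$, since $Y_1=0$. Given $\mathcal F_i$, write $v_{i+1}=\sqrt{\pi/(2n)}\,\mathrm E[g'\mid\epsilon]$, where $g'$ is now standard Gaussian in the whole of $\mathbb R^p$ and $\epsilon_j$ is the sign of $w_j^Tg'$. Thus replacing $v_{i+1}$ by $3g'/\sqrt p$ can only increase the two conditional expectations. The resulting bounds no longer involve $W$. They are convex homogeneous functions of $v_i$ determined by $\mathcal E_{i-1}$, which is $\mathcal F_{i-1}$-measurable. They also hold if the construction is abandoned at stage $i$. We may therefore replace $v_i$ in the same way by an independent $3g/\sqrt p$, and (c) gives (10).

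We now have three martingale difference sequences satisfying (10): the $Y_i'$, the $Y_i$ with even $i$, and the $Y_i$ with odd $i$. Each has at most $2r$ terms. Take $q=3\log p$ and $R=3Cqs$, with $C$ from (10). By Markov's inequality, conditionally,
$$P(\|Y\|>R)\le p^{-3},\qquad\mathrm E\big[\|Y\|\,1_{\{\|Y\|>R\}}\big]\le Rp^{-3}.$$
Truncate each term at norm $R$ and subtract its conditional mean. The new terms have norm at most $2R$, and their conditional second moments have sum at most $Cs^2I$. Applying (5), we find that with probability at least $1/2$ all three original sums have norm at most $Cs\log^2p$. The last terms in (9) contribute at most $Cs$ in total. On this event
$$\|Z_{2r}\|\le Cs\log^2p=2C\eta K .$$
This constant $C$ does not depend on $\eta$. Fix $\eta$ so that $2C\eta\le1/2$.

*Step 4: the error.* Choose signs for which the construction is completed, and let $A=A_{2r}$. By (7), $A$ is the direct sum of $J$ and a block with eigenvalues in $[K/2,3K/2]$. Hence $A\succeq I$ and
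$$\operatorname{tr}A\le6r\bar\kappa+\tfrac32Kp\le T.$$
By (8), this single matrix reproduces every answer given, so the method applied to it returns $\widehat\theta$.

By (6) we have $\theta^*=\sum\xi_jv_j$, while $\widehat\theta$ is orthogonal to $v_{r+1},\dots,v_{2r}$. Therefore
$$e(\widehat\theta)\ge\frac1{\xi_1}\sum_{j=r+1}^{2r}\xi_j^2=\frac{\rho^{2r}(1-\rho^{2r})}{1+\rho}\ge\frac1{20}\exp\Big(-\frac{2r}{\sqrt{\bar\kappa}}\Big),$$
where we used $\rho^{2r}=\exp(-2-2r/\sqrt{\bar\kappa})$. Substituting $\bar\kappa$ and $r\le21N/p$ gives (3). ∎

**Proof of Proposition 2.1.** For a fixed vector $G$,
$$\mathrm E\big[(\Delta^TG)^2\Delta^TA\Delta\big]=|G|^2\operatorname{tr}A+2\sum_{i\ne j}A_{ij}G_iG_j\le3T|G|^2 .$$
With $G=G(x)$ and $a=1/(3T)$ it follows that
$$\mathrm EL(x-a\Delta\Delta^TG)\le L(x)-\tfrac a2|G|^2.\tag{11}$$
Since $|G|^2\ge2(L(x)-L(\theta^*))$, this proves (i).

For (ii), translate so that $\theta^*=0$ and $L(\theta^*)=0$. Condition on the past and omit the index $k$. Let $y=(1-\sigma)z+\sigma x$, so that $\sigma y=\sigma x+(1-\sigma)(x-\widehat\theta)$. Since $\sigma^2\mathrm E|H|^2=a|G|^2$, (11) gives
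$$\mathrm E\big[L(\widehat\theta_{k+1})+\tfrac12|z_{k+1}|^2\big]\le L(x)+\tfrac12|y|^2-\sigma G^Tx+(1-\sigma)G^T(\widehat\theta-x).$$
Use $G^Tx\ge L(x)+\frac12|x|^2$, $G^T(\widehat\theta-x)\le L(\widehat\theta)-L(x)$ and $|y|^2\le(1-\sigma)|z|^2+\sigma|x|^2$. The right hand side is then at most $(1-\sigma)(L(\widehat\theta)+\frac12|z|^2)$. Initially $L(\widehat\theta)+\frac12|z|^2$ is at most twice the excess loss, and (ii) follows.

For (iii), central differences give exact gradients, so $2p(r+1)$ values provide $b$ and $r$ products with $A$. The relative error after $r$ steps is at most the maximum of $\phi^2$ on the spectrum of $A$, for any polynomial $\phi$ of degree at most $r$ with $\phi(0)=1$. Use the factors $1-\lambda/\lambda_i$ for the $j=\lfloor r/2\rfloor$ largest eigenvalues. The remaining eigenvalues, if any, lie in $[1,T/(j+1)]$, and at each of them these factors lie in $[0,1]$. Multiplying by the normalized Chebyshev polynomial of degree $r-j$ for this interval gives $e\le4\exp(-4(r-j)\sqrt{(j+1)/T})$, which implies (iii). ∎

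**Proof of Theorem 2.2.** The upper bound follows from (iii) and from exact interpolation. For large $p$, Theorem 2.1 with $N=p$ gives $e>1/40$, so $N_{\rm det}>p$. Thus either $N_{\rm det}>p^2/(C\log^2p)$, or (3) applies with $N=N_{\rm det}$. In the second case solve for $N$, using $\log(1/(20\varepsilon))\ge\frac16\log(1/\varepsilon)$. ∎

## 4 The correction lemma

We now prove Lemma 3.1. We work in $U$ and replace the matrices of $\mathcal M$ by their compressions to $U$, which does not affect (b). Let $Q_1,\dots,Q_\ell$ span the resulting space, with $\ell\le rp$. We shall use the fact that for symmetric matrices $Q_t$,
$$\Sigma\succeq0\quad\text{implies}\quad\sum_{t,u}\Sigma_{tu}Q_tQ_u\succeq0.\tag{12}$$
Indeed, if $\Sigma$ has rank one, the sum is the square of a symmetric matrix.

*Step 1: balancing the measurements.* The measurements may concentrate on a few directions. We remove this by a change of scale, in the spirit of Forster's isotropic position [6] and of operator scaling [8].

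Put $k=80r$. For $D\succeq0$ and $\delta>0$ define $\widetilde Q_t=D^{1/2}Q_tD^{1/2}$ and
$$\Gamma(D)_{tu}=\langle\widetilde Q_t,\widetilde Q_u\rangle,\qquad M(\delta,D)=\sum_{t,u}\big((\delta I+\Gamma(D))^{-1}\big)_{tu}\widetilde Q_t\widetilde Q_u .$$
Diagonalizing the Gram matrix $\Gamma(D)$ shows that
$$M(\delta,D)=\sum_t\frac{\gamma_t}{\delta+\gamma_t}S_t^2,\tag{13}$$
where the $\gamma_t$ are its positive eigenvalues and the $S_t$ form an orthonormal basis of the span of the $\widetilde Q_t$. In particular $M(\delta,D)$ is positive semidefinite, decreasing in $\delta$, and of trace at most $\ell$.

The function
$$\tfrac12\log\det(\delta I+\Gamma(D))+k(\operatorname{tr}D-\log\det D)$$
has a minimizer $D_\delta$ over $D\succ0$, because the first term is bounded below and the second has compact sublevel sets. Its derivative at $h=0$ along $D^{1/2}(I+hX)D^{1/2}$ is $\langle X,M(\delta,D)+k(D-I)\rangle$. Therefore
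$$M(\delta,D_\delta)=k(I-D_\delta).$$
It follows that $D_\delta\preceq I$, that $\operatorname{tr}(I-D_\delta)\le p/80$, and that $M(\delta',D_\delta)\preceq kI$ for all $\delta'\ge\delta$.

Let $D$ be a limit point of $D_\delta$ as $\delta\to0$. It may be singular. By continuity $M(\delta',D)\preceq kI$ for every $\delta'>0$. Letting $\delta'\to0$ in (13), we get, for the basis associated with $D$,
$$\sum_tS_t^2\preceq kI.\tag{14}$$

Let $V'$ be spanned by the eigenvectors of $D$ with eigenvalue at least $1/2$. Its codimension in $U$ is at most $p/40$. Let $\Psi$ equal $D^{-1/2}$ on $V'$ and zero on its orthogonal complement, so that $\|\Psi\|\le\sqrt2$. If the basis $(S_t)$ is empty, then $V=V'$ and $\mathcal E=0$ satisfy the lemma. Otherwise we continue.

*Step 2: a small subspace which sees all measurements.* Write $S(x)=\sum x_tS_t$. We claim that there is an orthogonal projection $\Pi$ in $U$, of rank at most $p/40$, such that
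$$\|\Pi S(x)\Pi\|_F\ge|x|/C\qquad\text{for all }x.\tag{15}$$

First consider any Gaussian matrix $\Theta=\sum g_j\Theta_j$ with at most $p^2$ columns, such that $\mathrm E\,\Theta^T\Theta\succeq I$ and $\mathrm E\,\Theta\Theta^T\preceq\nu I$. We show that $m$ independent copies satisfy
$$P\Big(\sum_{i\le m}\Theta^{(i)T}\Theta^{(i)}\not\succeq\frac m4I\Big)\le p^2\exp\Big(-\frac m{4+8\nu}\Big).\tag{16}$$
Multiplying $\Theta$ on the right by the contraction $(\mathrm E\,\Theta^T\Theta)^{-1/2}$, we may assume that $\mathrm E\,\Theta^T\Theta=I$. The formula for Gaussian fourth moments and the Cauchy–Schwarz inequality give
$$\mathrm E|\Theta^T\Theta x|^2\le|x|^2+2\sum_{i,j}|\Theta_i^T\Theta_jx|^2\le(1+2\nu)|x|^2 .$$
Put $h=1/(1+2\nu)$. Since $\exp(-t)\le1-t+t^2/2$ for $t\ge0$, we get $\mathrm E\exp(-h\Theta^T\Theta)\preceq(1-h/2)I$. Repeated use of the Golden–Thompson inequality, as in [1], yields
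$$\mathrm E\operatorname{tr}\exp\Big(-h\sum_i\Theta^{(i)T}\Theta^{(i)}\Big)\le p^2\exp(-hm/2).$$
Markov's inequality now gives (16).

Let $m=\lfloor p/80\rfloor$, and let $\Omega,\Omega'$ be independent matrices, each having $m$ independent standard Gaussian columns in $U$. By the standard bound for Gaussian matrices, each has norm at most $3\sqrt p$ with probability at least $1-\exp(-p/2)$.

Apply (16) to $\Theta x=S(x)g$, with $g$ standard Gaussian in $U$. By (14) we can take $\nu=k$. Outside the exceptional event,
$$\|S(x)\Omega\|_F^2\ge m|x|^2/4\qquad\text{for all }x.$$
Fix such an $\Omega$ with $\|\Omega\|\le3\sqrt p$, and apply (16) to $\Theta x=2m^{-1/2}\Omega^TS(x)g$. Now we can take $\nu=36kp/m$, and outside the exceptional event
$$\|\Omega^TS(x)\Omega'\|_F\ge m|x|/4\qquad\text{for all }x.$$
In both applications $\nu\le Cr$, so the assumption $r\le p/(C\log p)$ makes the exceptional probabilities less than $1/4$. We may therefore also require $\|\Omega'\|\le3\sqrt p$.

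Let $\Pi$ be the projection onto the span of the columns of $\Omega$ and $\Omega'$. Then $\|\Omega^TS(x)\Omega'\|_F\le9p\|\Pi S(x)\Pi\|_F$, which proves (15).

*Step 3: the map $\mathcal E$.* Let $\Lambda_{tu}=\langle\Pi S_t\Pi,S_u\rangle$. By (15), $\Lambda\succeq I/C$. Define
$$R_t=D^{1/2}\Pi\Big(\sum_u(\Lambda^{-1})_{tu}S_u\Big)\Pi D^{1/2},\qquad\mathcal EX=\sum_t\langle\Psi X\Psi,S_t\rangle R_t .$$
Let $V$ consist of the vectors of $V'$ which are orthogonal to the range of $D^{1/2}\Pi$. Its codimension in $U$ is at most $p/20$, and (a) holds.

For $Q\in\mathcal M$, the matrix $\widetilde Q=D^{1/2}QD^{1/2}$ is in the span of the $S_t$, and $\langle R_t,Q\rangle=\langle S_t,\widetilde Q\rangle$ by the definition of $\Lambda$. If $X$ lives on $V$, it follows that
$$\langle\mathcal EX,Q\rangle=\langle\Psi X\Psi,\widetilde Q\rangle=\langle X,Q\rangle .$$
This is (b). Furthermore, (12), (14) and $\|D^{1/2}\Pi\|\le1$ imply
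$$\sum_tR_t^2\preceq\|\Lambda^{-1}\|^2kI\preceq CrI.\tag{17}$$

*Step 4: the moment bounds.* The vectors $\Psi g$ and $\Psi g'$ have covariance at most $2I$. Adding independent Gaussian vectors and using Jensen's inequality, we see that it suffices to prove (c) for
$$Y=\sum_t(g^TS_tg')R_t$$
with $g,g'$ standard. The coefficients $g^TS_tg'$ are orthonormal random variables, so $\mathrm EY^2=\sum R_t^2\preceq CrI$.

For the higher moments we apply (4) twice, a device going back to [9]. Conditioning on $g$ gives
$$(\mathrm E\|Y\|^q)^{1/q}\le C\sqrt q\,\Big(\mathrm E\Big\|\sum_t(g^TS_t)\otimes R_t\Big\|^q\Big)^{1/q}.$$
Write the matrix on the right as $\sum g_jM_j$. Then
$$\sum_jM_jM_j^T=\sum_tR_t^2,\qquad\sum_jM_j^TM_j=\Big(\sum_tS_t\otimes R_t\Big)^2 .$$
Factoring $\sum S_t\otimes R_t$ as the block row $(S_t\otimes I)_t$ times the block column $(I\otimes R_t)_t$, we get from (14) and (17)
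$$\Big\|\sum_tS_t\otimes R_t\Big\|\le\Big\|\sum_tS_t^2\Big\|^{1/2}\Big\|\sum_tR_t^2\Big\|^{1/2}\le Cr .$$
A second application of (4) gives $(\mathrm E\|Y\|^q)^{1/q}\le Cqr$. ∎

## 5 The general case

Because the difficult losses are quadratic, the separation passes to non-quadratic classes, and no bound on derivatives of order three or higher can remove it.

**Condition 5.1** *The loss $L$ is twice continuously differentiable, $L(0)-L(\theta^*)\ge1$, and $I\preceq\nabla^2L(\theta)\preceq\bar A$ for all $\theta$, where $\bar A$ is an unknown fixed matrix with $\operatorname{tr}\bar A\le T$.*

**Corollary 5.1** *Let $p,T,\varepsilon$ be as in Theorem 2.2, and let $e$ denote the relative excess loss. The lower bound of that theorem holds for deterministic function value methods under Condition 5.1. Under the same condition, the method (1) with $c_k=2^{-k}p^{-3/2}T^{-1/2}$ satisfies*
$$\mathrm E\,e(\widehat\theta_k)\le9\exp(-k/(3T)).$$

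**Proof.** For the lower bound, run the construction of Section 3 with $b=\sqrt{2/(1-\rho)}\,v_1$. The initial excess loss is then $1$, and the estimate of the relative error is unchanged.

For the upper bound, (11) remains valid, with $\bar A$ in place of $A$ in its derivation. Taylor's formula gives
$$|H(k,\theta)-\Delta_k\Delta_k^TG(\theta)|\le c_kp^{3/2}T/4.$$
The function $(L-L(\theta^*))^{1/2}$ is Lipschitz with constant $\sqrt{T/2}$, since $|G|^2\le2T(L-L(\theta^*))$. Put $u_k=(\mathrm EL(\widehat\theta_k)-L(\theta^*))^{1/2}$. Minkowski's inequality gives $u_k\le\exp(-a/2)u_{k-1}+2^{-k}$. Hence
$$u_k\le\exp(-ak/2)(u_0+2)\le3u_0\exp(-ak/2).$$
Squaring completes the proof. ∎

*Remark:* Theorem 2.1 also applies to coordinate methods for the system $A\theta=b$. After reading the diagonal of $A$, randomized coordinate descent has $\mathrm E\,e\le(1-1/T)^k$ with $k$ partial derivatives [12]. For $T=4p$ and fixed $\varepsilon\le1/40$ it thus uses $O(p)$ measurements, whereas every deterministic rule needs at least $p^{4/3}/(C\log^{2/3}p)$ in the worst case. This answers the question of [17] for methods whose steps obtain only a bounded number of scalar measurements of $A$. It is not a bound on the arithmetic cost of methods which may read the whole matrix.
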